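# Sharp tangential cone constants for an inexact Newton regularization in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** The scheme K-REGINN-IT of Margotti and Rieder contains Banach space versions of the Levenberg–Marquardt method and of its Kaczmarz variant. It is known to regularize if the residual exponent $r$ is at least the convexity exponent $s$ of the solution space, the tangential cone constant $\eta$ lies below $2^{1-r}$, and the Tikhonov parameters are large enough. We determine which cone constants guarantee *local* convergence for arbitrary data spaces, parameters in a compact subinterval of $(0,\infty)$, and a large discrepancy constant. For one equation of class $C^m$, every $\eta<1$ suffices if $mr\ge s$. If $mr<s$, the exact range is $\eta<1/3$ for a constant parameter, and no $\eta>0$ suffices for all intervals of varying parameters. For the Kaczmarz variant with a bounded number of inner steps, every $\eta<1$ suffices if $r\ge s$, while two quadratic equations make it fail if $r<s$. All counterexamples consist of periodic orbits in $\ell^s$ which accumulate at a solution.

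**Keywords:** Inexact Newton regularization, Levenberg–Marquardt method, Kaczmarz iteration, tangential cone condition, periodic orbits

**MSC 2010:** 65J20, 65J15

## 1 Introduction

Our subject is the stable solution of a system of nonlinear ill-posed equations
$$F_j(x)=y_j,\qquad j=0,\dots,d-1, \tag{1.1}$$
where $F_j\colon D(F)\subset X\to Y_j$, the Banach space $X$ is uniformly smooth and $s$-convex, and the $Y_j$ are arbitrary Banach spaces.

The method K-REGINN-IT of Margotti and Rieder [11] visits the equations cyclically. It linearizes the current one and applies the iterated Tikhonov method of Jin and Stals [6] to the linearization. Each inner step minimizes the $r$-th power of the linear residual plus a Bregman distance weighted by a parameter $\alpha_n$. A single inner step gives the Levenberg–Marquardt method.

In [11], termination, strong convergence and the regularization property are proved for $C^1$ maps under three restrictions: $r\ge s$, the constant $\eta$ of the tangential cone condition is smaller than $2^{1-r}$, and $\alpha_n$ exceeds a bound depending on the problem. In $X=\ell^4$, for instance, this excludes the least squares exponent $r=2$ and requires $\eta<1/8$.

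We determine how far these restrictions can be relaxed for starting points near a solution. Let the $F_j$ be of class $C^m$, $m\ge1$, and let $\alpha_n$ stay in a compact subinterval of $(0,\infty)$. For $d\ge2$ let the number of inner steps be bounded, as in [11]. The cone constants $\eta\in(0,1)$ which guarantee local convergence for a suitably large discrepancy constant are exactly the following (Corollary 5.7).

| Equations | Exponents | Parameters $\alpha_n$ | Sufficient $\eta$ |
|---|---|---|---|
| $d=1$ | $mr\ge s$ | constant or varying | all |
| $d=1$ | $mr<s$ | constant | $\eta<1/3$ |
| $d=1$ | $mr<s$ | varying | none |
| $d\ge2$ | $r\ge s$ | constant or varying | all |
| $d\ge2$ | $r<s$ | constant or varying | none |

In the third row the counterexample uses one inner step, and its parameter interval depends on $\eta$. The counterexamples in the third and fifth rows have Hilbert data spaces.

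Thus, for one equation, smoothness of the forward map can replace convexity of the space. Least squares in $\ell^4$ converges locally for all $C^2$ maps with $\eta<1$, but not for all $C^1$ maps. For the Kaczmarz variant no amount of smoothness helps, and splitting a problem into two equations can destroy convergence.

The difficulty is that a weakly penalized step also fits the linearization error, so the Bregman distance to the solution may grow. This is usually prevented by a lower bound on the parameter, as in [11] and in the Hilbert space work [1], or by an a posteriori choice of the parameter [3, 7]. Further results in Banach spaces can be found in [5, 9, 10]. For one equation we allow the growth and offset it against the decrease of the residual. The number $1/3$ is familiar as a sufficient bound for the contraction of residuals in Newton-type methods; see [8] and compare [11, Remark 3.9]. We are not aware of an earlier proof of its necessity for the present method, or of the condition $mr\ge s$.

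Section 2 fixes the setting. Section 3 establishes a descent estimate, from which Section 4 derives local convergence. The counterexamples are built in Section 5.

## 2 The setting and the K-REGINN-IT method

All spaces are real, and $C$ denotes a generic constant.

**Assumption 2.1.** The space $X$ is uniformly smooth and $s$-convex with $s\ge2$. Further, $1<p\le s$ and $r>1$.

We write $J_q$ for the subdifferential of $\|\cdot\|^q/q$. Elements of $J_q(y)$ have norm $\|y\|^{q-1}$. The following facts are standard; see [13, Chapter 2] and [11, Section 2]. The space $X$ is reflexive, and $J_p$ is single-valued and continuous on $X$. The Bregman distance
$$\Delta_p(x,y):=\tfrac1p\|x\|^p-\tfrac1p\|y\|^p-\langle J_p(y),x-y\rangle$$
satisfies
$$\Delta_p(x,y)=\Delta_p(z,y)-\Delta_p(z,x)+\langle J_p(x)-J_p(y),x-z\rangle. \tag{2.1}$$
On each bounded set there is a constant $c_X>0$ with
$$\Delta_p(x,y)\ge c_X\|x-y\|^s. \tag{2.2}$$
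The sets $\{y:\Delta_p(x,y)\le\gamma\}$, $\gamma>0$, are closed and bounded, and they form a neighborhood base of $x$.

**Assumption 2.2.** Let $B$ be an open ball centered at a solution $x^+$ of (1.1).

(a) Each $F_j$ is $m$ times continuously Fréchet differentiable in $B$, where $m\ge1$, and $\|F_j'\|\le M$ there.

(b) The tangential cone condition (TCC) holds with a constant $\eta<1$:
$$\|F_j(v)-F_j(w)-F_j'(w)(v-w)\|\le\eta\|F_j(v)-F_j(w)\|,\qquad v,w\in B.$$

The data satisfy $\|y_j-y_j^\delta\|\le\delta_j$. The noise levels are either all positive (noisy data) or all zero (exact data). The method has parameters $0<\alpha_{\min}\le\alpha_{\max}<\infty$, $k_{\max}\in\mathbb N\cup\{\infty\}$, $\mu$ and $\tau>1$. We always assume
$$\eta_\tau:=\eta+\frac{1+\eta}{\tau}<\mu<1. \tag{2.3}$$

Given $x_n$, put $[n]:=n\bmod d$ and
$$A_n:=F_{[n]}'(x_n),\qquad b_n:=y^\delta_{[n]}-F_{[n]}(x_n),\qquad \beta_n:=\|b_n\|.$$
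Choose $\alpha_n\in[\alpha_{\min},\alpha_{\max}]$ by any rule. Let $z_{n,0}:=x_n$, and let $z_{n,k}$ be the unique minimizer of
$$T_{n,k}(z):=\tfrac1r\|b_n-A_n(z-x_n)\|^r+\alpha_n\Delta_p(z,z_{n,k-1}).$$
Write $h_{n,k}:=z_{n,k}-x_n$ and $\rho_{n,k}:=\|b_n-A_nh_{n,k}\|$. Minimality gives $\rho_{n,k}\le\rho_{n,k-1}\le\beta_n$.

If $\beta_n\le\tau\delta_{[n]}$, set $k_n:=0$. Otherwise $k_n$ is the first $k\ge1$ with $\rho_{n,k}<\mu\beta_n$ or $k=k_{\max}$. Then $x_{n+1}:=z_{n,k_n}$. The method stops when $k_n=0$ has occurred $d$ times in succession. We continue a stopped sequence as a constant one.

The minimizer $z_{n,k}$ is characterized by
$$\alpha_n\big(J_p(z_{n,k})-J_p(z_{n,k-1})\big)\in A_n^*J_r(b_n-A_nh_{n,k}). \tag{2.4}$$
Together with (2.1) and the subgradient inequality for the residual term, this gives the three-point inequality (cf. [2])
$$T_{n,k}(v)\ge T_{n,k}(z_{n,k})+\alpha_n\Delta_p(v,z_{n,k}),\qquad v\in X. \tag{2.5}$$

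**Definition 2.3.** The method is *locally convergent* if $x^+$ has a neighborhood such that, for every $x_0$ in it and every choice of the $\alpha_n$, the iterates are well defined in $B$ and the following hold.

(i) For all noisy data the method stops.

(ii) For exact data the iterates converge strongly to a solution of (1.1).

(iii) For every sequence of noisy data with noise levels tending to zero, a subsequence of the final iterates converges strongly to a solution in $B$.

If $x^+$ is the only solution in $B$, then (iii) implies that the final iterates converge to $x^+$.

## 3 A descent estimate

**Assumption 3.1.** One of the following holds.

(a) $d=1$ and $mr\ge s$.

(b) $d=1$, $\alpha_{\min}=\alpha_{\max}=:\alpha$ and $\eta_\tau+2\eta<1$.

(c) $d=1$, $k_{\max}=\infty$ and $\mu+2\eta<1$.

(d) $d\ge2$, $k_{\max}<\infty$, $r\ge s$ and $\tau\ge\tau_0$.

The number $\tau_0$ is fixed in the proof of Proposition 3.4. It depends only on $r,s,M,\mu,k_{\max},\alpha_{\min}$ and the constant $c_X$ of $B$.

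To pass to limits later, we relax the inner stopping rule slightly. A step is called *admissible* if either $\beta_n\le\tau\delta_{[n]}$ and $k_n=0$, or $\beta_n>\tau\delta_{[n]}$ and $k_n$ is an integer in $[1,k_{\max}]$ such that

- $\rho_{n,k}\ge\mu\beta_n$ for $k<k_n$, and
- $\rho_{n,k_n}\le\mu\beta_n$ or $k_n=k_{\max}$.

We abbreviate
$$h_n:=h_{n,k_n},\quad \rho_n:=\rho_{n,k_n},\quad D_n:=\sum_{k=1}^{k_n}\Delta_p(z_{n,k},z_{n,k-1}),\quad c_1:=\frac{\mu^r-\eta_\tau^r}{r\alpha_{\max}}.$$
Assumptions 2.1 and 2.2 are in force throughout this section.

**Lemma 3.2.** *Let $x_n\in B$ and $\beta_n>\tau\delta_{[n]}$. Let $v\in B$ solve the $[n]$-th equation, and put $e:=\|b_n-A_n(v-x_n)\|$. Then*
$$\Delta_p(v,z_{n,k})-\Delta_p(v,z_{n,k-1})+\Delta_p(z_{n,k},z_{n,k-1})\le\frac{e^r-\rho_{n,k}^r}{r\alpha_n}. \tag{3.1}$$
*The inner iteration ends, and every admissible step satisfies*
$$\Delta_p(v,x_{n+1})-\Delta_p(v,x_n)\le-D_n-c_1(k_n-1)\beta_n^r+\frac{\eta_\tau^r\beta_n^r-\rho_n^r}{r\alpha_n}, \tag{3.2}$$
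$$\Delta_p(v,z_{n,k})\le\Delta_p(v,x_n)+\frac{\beta_n^r}{r\alpha_{\min}},\qquad k\le k_n. \tag{3.3}$$

*Proof.* Inequality (3.1) is a rearrangement of (2.5). The TCC yields
$$e\le\delta_{[n]}+\eta(\beta_n+\delta_{[n]})\le\eta_\tau\beta_n.$$
Hence the right-hand side of (3.1) is at most $-c_1\beta_n^r$ as long as $\rho_{n,k}\ge\mu\beta_n$. This cannot continue forever, since $\Delta_p\ge0$. Summation gives (3.2) and (3.3). □

In the situation of the lemma we have $\beta_n\le M\|x_n-x^+\|+\beta_n/\tau$, so
$$\beta_n\le C\|x_n-x^+\|. \tag{3.4}$$
By (3.3) with $v=x^+$, all inner iterates of an admissible step lie in any prescribed neighborhood of $x^+$ once $x_n$ is close enough to $x^+$. This holds uniformly in the data and in $\alpha_n$, and we use it without further mention.

The next lemma is an interpolation inequality of Landau–Kolmogorov type. The TCC allows only linear growth along rays, which suppresses the Taylor terms of orders $2,\dots,m$.

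**Lemma 3.3.** *Let $F$ be one of the $F_j$. For every $\varepsilon>0$ there is a neighborhood $U$ of $x^+$ such that*
$$\|F(x+h)-F(x)-F'(x)h\|\le\varepsilon\big(\|F'(x)h\|+\|h\|^m\big)\qquad\text{for } x,\,x+h\in U.$$

*Proof.* Fix $\Theta\ge1$ and $\omega>0$. Put $a_l:=F^{(l)}(x)h^l/l!$ and $P(t):=\sum_{l=1}^ma_lt^l$. If $U$ is small, then $x+th\in B$ for $0\le t\le\Theta$, and the continuity of $F^{(m)}$ at $x^+$ gives
$$\|F(x+th)-F(x)-P(t)\|\le\omega\|h\|^m,\qquad 0\le t\le\Theta.$$
By the TCC, $\|F(x+th)-F(x)\|\le t\|a_1\|/(1-\eta)$.

The coefficients of a polynomial of degree at most $m$ are bounded by a constant $C_m$ times its supremum on $[0,1]$. By the Hahn–Banach theorem the same holds for vector coefficients. Applying this to $P(\Theta\,\cdot)$ we get
$$\Theta^l\|a_l\|\le C_m\Big(\frac{\Theta\|a_1\|}{1-\eta}+\omega\|h\|^m\Big).$$
The quantity to be estimated is therefore at most
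$$\omega\|h\|^m+\sum_{l=2}^m\|a_l\|\le\frac{mC_m}{(1-\eta)\Theta}\|a_1\|+(1+mC_m)\,\omega\|h\|^m.$$
Choose $\Theta$ large and $\omega$ small. □

**Proposition 3.4.** *Under Assumption 3.1 there are $\kappa\ge0$, $c>0$ and a neighborhood $U\subset B$ of $x^+$, all independent of the data, with the following property. Put*
$$V_n(v):=\Delta_p(v,x_n)+\kappa\beta_n^r.$$
*Every admissible step from $x_n\in U$ has its inner iterates in $B$, and for every solution $v\in U$ of (1.1),*
$$V_{n+1}(v)+c\,k_n\beta_n^r\le V_n(v). \tag{3.5}$$
*In case (d) one has $\kappa=0$, and $c\|h_n\|^r$ may be added on the left.*

*Proof.* Steps with $k_n=0$ are trivial, so let $k_n\ge1$. Take $U$ so small that $z_{n,k}\in B$ and $\|h_{n,k}\|\le1$ for $k\le k_n$. By (2.2) and Hölder's inequality,
$$D_n\ge c_Xk_n^{1-s}\|h_{n,k}\|^s,\qquad k\le k_n. \tag{3.6}$$
For $d=1$ the TCC reads $\|b_{n+1}-(b_n-A_nh_n)\|\le\eta\|b_{n+1}-b_n\|$. Hence
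$$\beta_{n+1}\le\frac{\rho_n+\eta\beta_n}{1-\eta}. \tag{3.7}$$

*Case (a).* Set $\kappa:=1/(r\alpha_{\min})$. As $\rho_n\le\beta_n$, the last term of (3.2) is at most $-c_1\beta_n^r+\kappa(\beta_n^r-\rho_n^r)$. Thus
$$V_{n+1}(v)-V_n(v)\le-D_n-c_1k_n\beta_n^r+\kappa(\beta_{n+1}^r-\rho_n^r).$$
Fix $K$ with $\kappa\,2^r(1-\eta)^{-r}\le c_1K/2$. If $k_n\ge K$, then (3.7) gives (3.5) with $c=c_1/2$.

Now let $k_n<K$ and $\varepsilon\le1$. Since $\|A_nh_n\|\le2\beta_n$, Lemma 3.3 yields for small $U$
$$\beta_{n+1}\le\rho_n+3\varepsilon\max\{\beta_n,\|h_n\|^m\}.$$
By the mean value theorem and $mr\ge s$,
$$\beta_{n+1}^r-\rho_n^r\le r4^r\varepsilon\big(\beta_n^r+\|h_n\|^s\big).$$
Choose $\varepsilon$ with $\kappa r4^r\varepsilon\le\min\{c_1/2,\ c_XK^{1-s}\}$. In view of (3.6), we again obtain (3.5) with $c=c_1/2$.

*Case (b).* Put $\sigma:=1-2\eta>\eta_\tau$. The right-hand side of (3.7) is a convex combination of $\rho_n/\sigma$ and $\beta_n$, with weight $\sigma/(1-\eta)$ on the former. For $\kappa:=(1-\eta)\sigma^{r-1}/(r\alpha)$, convexity of $t^r$ gives
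$$\kappa(\beta_{n+1}^r-\beta_n^r)\le\frac{\rho_n^r-\sigma^r\beta_n^r}{r\alpha}. \tag{3.8}$$
Adding (3.2) proves (3.5) with $c=\min\{c_1,(\sigma^r-\eta_\tau^r)/(r\alpha)\}$.

*Case (c).* Here (3.7) gives $\beta_{n+1}\le\Lambda\beta_n$ with $\Lambda:=(\mu+\eta)/(1-\eta)<1$. Define $\kappa$ by $\kappa(1-\Lambda^r)=c_1+1/(r\alpha_{\min})$. Then (3.2) implies (3.5) with $c=c_1$.

*Case (d).* We improve the bound on the number $e$ of Lemma 3.2 by applying the TCC at a shifted solution. Let $1\le k\le k_n$, $h:=h_{n,k}$ and
$$\zeta:=F_{[n]}(v-h)-y^\delta_{[n]}+A_nh.$$
Given $\omega>0$, continuity of the derivatives at $x^+$ ensures for small $U$ that $v-h\in B$ and $\|\zeta\|\le\delta_{[n]}+\omega\|h\|$. The TCC for the points $v-h$ and $x_n$ says
$$\|b_n-A_n(v-x_n)+\zeta\|\le\eta\|b_n-A_nh+\zeta\|.$$
Since $\tau\delta_{[n]}<\beta_n\le\rho_{n,k}+M\|h\|$, we find
$$e\le\eta_\tau\rho_{n,k}+\theta\|h\|,\qquad \theta:=2(\omega+M/\tau).$$
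By $\eta_\tau<\mu$ and convexity, $e^r\le\mu\rho_{n,k}^r+(1-\mu)^{1-r}\theta^r\|h\|^r$. We insert this in (3.1), use $\|h\|^r\le\|h\|^s$ and (3.6), and sum over $k$:
$$\Delta_p(v,x_{n+1})-\Delta_p(v,x_n)\le-\frac{1-\mu}{r\alpha_{\max}}\rho_n^r-\Big(1-\frac{k_{\max}^s(1-\mu)^{1-r}\theta^r}{r\alpha_{\min}c_X}\Big)D_n.$$
Fix $\omega$ and $\tau_0$ so that the bracket is at least $1/2$ for $\tau\ge\tau_0$. The claim follows from $\|h_n\|^r\le CD_n$, $\beta_n\le\rho_n+M\|h_n\|$ and $k_n\le k_{\max}$. □

## 4 Local convergence and regularization property

The Cauchy argument in the second step below goes back to [4]. Its cyclic form follows [11].

**Theorem 4.1.** *Under Assumptions 2.1, 2.2 and 3.1 and condition (2.3), K-REGINN-IT is locally convergent.*

*Proof.* (1) *Termination.* Choose $\gamma>0$ with $W:=\{x:\Delta_p(x^+,x)\le\gamma\}\subset U$. Consider any sequence of admissible steps starting close enough to $x^+$. If $d=1$ and $k_0=0$, the sequence is constant. Otherwise $V_0(x^+)\le\gamma$, by (3.4) or because $\kappa=0$. By (3.5), all iterates stay in $W$ and
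$$c\sum_nk_n\beta_n^r\le\gamma. \tag{4.1}$$
For noisy data, $k_n\ge1$ implies $\beta_n>\tau\min_j\delta_j$. This happens only finitely often, so the method stops.

(2) *Exact data.* We prove convergence of every such sequence of admissible steps. Put
$$S_l:=\beta_l\quad(d=1),\qquad S_l:=\sum_{n=ld}^{ld+d-1}(\beta_n+\|h_n\|)\quad(d\ge2).$$
Then $\|y_j-F_j(x_{ld})\|\le CS_l$ for all $j$. Since $k_n\ge1$ whenever $\beta_n>0$, Proposition 3.4 shows that $S_l\to0$ and
$$\sum_nk_nS_{\lfloor n/d\rfloor}^r<\infty.$$
It also shows that $\Delta_p(x^+,x_n)=V_n(x^+)-\kappa\beta_n^r$ converges.

If some $S_l$ vanishes, the sequence has reached a solution and stays there. Otherwise the set $\mathcal L$ of all $l$ with $S_l=\min_{i\le l}S_i$ is infinite. For $l\in\mathcal L$ and $n<ld$, the TCC gives
$$\|A_n(x_{ld}-x^+)\|\le2\|F_{[n]}(x_{ld})-F_{[n]}(x_n)\|+2\beta_n\le CS_{\lfloor n/d\rfloor}.$$
By (2.4) and $\rho_{n,k}\le\beta_n$,
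$$|\langle J_p(x_{n+1})-J_p(x_n),x_{ld}-x^+\rangle|\le Ck_nS_{\lfloor n/d\rfloor}^r.$$
For $l'<l$ in $\mathcal L$, identity (2.1) now yields
$$\Delta_p(x_{ld},x_{l'd})\le\Delta_p(x^+,x_{l'd})-\Delta_p(x^+,x_{ld})+C\sum_{n\ge l'd}k_nS_{\lfloor n/d\rfloor}^r.$$
By (2.2), $(x_{ld})_{l\in\mathcal L}$ is a Cauchy sequence. Its limit $x_\infty\in W$ solves (1.1). The numbers $V_n(x_\infty)$ are nonincreasing and tend to zero along a subsequence. Hence $V_n(x_\infty)\to0$ and $x_n\to x_\infty$.

(3) *Regularization.* Mark by a superscript $i$ the runs for a sequence of data with noise levels tending to zero. After passing to a diagonal subsequence, for every $n$ the numbers $\alpha_n^i$ converge to some $\alpha_n$, and the $k_n^i$ converge in $\mathbb N_0\cup\{\infty\}$. We show inductively that $x_n^i\to x_n$, where $(x_n)$ consists of admissible steps for exact data.

Suppose $x_n^i\to x_n$. Then $b_n^i\to b_n$ and $A_n^i\to A_n$. If $\beta_n=0$, then (3.3) with $v=x_n$, which is trivial when $k_n^i=0$, gives $x_{n+1}^i\to x_n=:x_{n+1}$.

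If $\beta_n>0$, then by (4.1) the $k_n^i$ eventually equal a finite $k_n\ge1$. Assume $z_{n,k-1}^i\to z_{n,k-1}$ for some $k\le k_n$. Then $T^i_{n,k}\to T_{n,k}$ uniformly on bounded sets. By (2.5) and the minimality of $z_{n,k}^i\in B$,
$$\alpha_n\Delta_p(z_{n,k}^i,z_{n,k})\le(T_{n,k}-T_{n,k}^i)(z_{n,k}^i)+(T_{n,k}^i-T_{n,k})(z_{n,k})\to0.$$
So all inner iterates converge, and the limit step is admissible. This completes the induction.

Let $x_\infty$ be the limit of $(x_n)$ from step (2), and let $\bar x^i$ be the final iterate of run $i$. By (3.5), for every $n$,
$$\limsup_i\Delta_p(x_\infty,\bar x^i)\le\lim_iV_n^i(x_\infty)=V_n(x_\infty).$$
Letting $n\to\infty$ gives $\bar x^i\to x_\infty$. □

## 5 Periodic orbits

In this section $X=\ell^s$ with $s\ge2$ and $1<p\le s$, so that Assumption 2.1 holds. We have
$$J_p(x)=\|x\|^{p-s}J(x),$$
where $J$ applies $t\mapsto|t|^{s-2}t$ to each coordinate.

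We prescribe an orbit first and fit the map afterwards. This strategy is known from counterexamples in optimization, see, e.g., [12]. By (2.4), the first inner step for an equation $F(x)=y^\delta$ leads from $x$ to $x'$ if and only if
$$\alpha\big(J_p(x)-J_p(x')\big)\in F'(x)^*J_r\big(F(x)-y^\delta+F'(x)(x'-x)\big). \tag{5.1}$$
A nonconstant periodic orbit for exact data does not converge, even weakly. It also prevents termination: take $y^\delta=y$ and sufficiently small positive noise levels.

We divide the coordinates of $x\in\ell^s$ into a single coordinate $x_*$ and blocks $x^1,x^2,\dots$, each lying in a copy of a fixed finite-dimensional space $E$. The solution $x^+$ is the unit vector of the coordinate $x_*$. For $u\in E$, let $u^{(i)}\in\ell^s$ equal $u$ in block $i$ and zero elsewhere.

**Lemma 5.1.** *Let $mr<s$ and let $H$ be a finite-dimensional normed space. Let $G_i\colon E\to H$ be smooth maps, defined for all large $i$, which satisfy the TCC on $E$ with constant $\eta$. Suppose that $G_i(0)$ and the derivatives of orders $1,\dots,m$ are uniformly bounded. Let $t_i:=2^{-i}$ and $0<\lambda_i\le Ct_i^{s/r}$. Then, for large $i_0$, the map*
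$$F(x):=\big(\lambda_iG_i(x^i/t_i)\big)_{i\ge i_0}$$
*from $\ell^s$ into $c_0(H)$ or $\ell^2(H)$, with $y:=F(x^+)$, satisfies Assumption 2.2 on every ball around $x^+$ with constants $\eta$ and $M=1$.*

*Proof.* The derivatives of orders $1,\dots,m$ of the $i$-th component are bounded by $Ct_i^{s/r-m}$, which is summable. Hence $F$ is of class $C^m$, and $\|F'\|\le1$ for large $i_0$. The TCC holds in each component and therefore in both sum norms. □

### 5.1 A constant parameter

The next theorem shows that the bound in Assumption 3.1 (b) is sharp in both $\eta$ and $\tau$, apart from the case of equality.

**Theorem 5.2.** *Let $d=1$, $mr<s$ and $\alpha_n=\alpha>0$, and let $k_{\max}$ be arbitrary. Let $\eta\in(0,1)$, $\mu$ and $\tau$ satisfy (2.3) and*
$$\eta_\tau+2\eta>1.$$
*There is a map $F\colon\ell^s\to c_0$, satisfying Assumption 2.2 on every ball around $x^+$ with $M=1$, with the following property. For suitable starting points tending to $x^+$ and data with noise levels tending to zero, the method alternates between two points and never stops. If $\eta>1/3$, these orbits also occur for exact data.*

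*Proof.* Choose $\vartheta\in[0,1/\tau)$ with
$$\eta+(1+\eta)\vartheta>|1-2\eta|, \tag{5.2}$$
taking $\vartheta=0$ if $\eta>1/3$. For small $\iota>0$ let $\psi$ be the function of Lemma A.1, and put $P:=\psi'(1)$. Then $\psi(\pm\vartheta)=0$, and $P\to1$ and $\psi(1)\to0$ as $\iota\to0$.

Let $E=\mathbb R^2$, $u:=(1,0)$, $u':=(0,1)$ and
$$\ell(\xi):=\xi_1-\xi_2+\vartheta(\xi_1+\xi_2-1).$$
Thus $\ell(u)=1$, $\ell(u')=-1$ and $\ell(0)=-\vartheta$. Define $G=(g_1,\dots,g_4)$, with values in $\mathbb R^4$ under the maximum norm, by
$$g_1:=\ell-\eta\psi(\ell),\qquad g_2:=\eta\big(P\ell-\psi(\ell)\big)+\iota(\xi_1-\xi_2)+(1+\eta P)\vartheta.$$
The components $g_3,g_4$ arise from $g_1,g_2$ by exchanging $\xi_1$ and $\xi_2$. Then $\|G(0)\|=\vartheta$, and all derivatives of $G$ are bounded.

By Lemma A.1, $g_1$ satisfies the TCC with constant $\eta$. Since $g_2-g_1$ is affine, $g_2$ has the same linearization error as $g_1$. The same statements hold for $g_3$ and $g_4$. Hence $G$ satisfies the TCC with constant $\eta$.

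We have $\nabla g_2(u)=\iota(1,-1)$. The vector $w:=G(u)+G'(u)(u'-u)$ has the entries
$$w_1=-w_3=2\eta P-\eta\psi(1)-1,\qquad w_{2,4}=(1+\eta P)\vartheta\pm\big(\eta P-\eta\psi(1)-\iota\big).$$
As $\iota\to0$, we get $|w_1|\to|1-2\eta|$, $w_2\to\eta+(1+\eta)\vartheta<\mu$ and $g_1(u)\to1$. By (5.2) we can fix $\iota$ so small that
$$0<w_2=\|w\|<\mu\|G(u)\|,\qquad \|G(u)\|>\tau\vartheta. \tag{5.3}$$

Apply Lemma 5.1 with $G_i=G$ and
$$\lambda_i^r:=\frac{\alpha\nu_it_i^s}{\iota w_2^{r-1}},\qquad \nu_i:=(1+t_i^s)^{(p-s)/s}.$$
Fix $i\ge i_0$, and obtain $y^\delta$ by replacing the $i$-th block of $y$ with zero. The noise has norm $\lambda_i\vartheta$.

Consider $x:=x^++t_iu^{(i)}$ and $x':=x^++t_i(u')^{(i)}$. The linear residual in (5.1) equals $\lambda_iw$ in block $i$ and vanishes elsewhere. By (5.3), its image under $J_r$ contains $(\lambda_iw_2)^{r-1}$ times the second coordinate functional of that block. Applying $F'(x)^*$ gives
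$$\lambda_i^rw_2^{r-1}t_i^{-1}\iota\,(1,-1)^{(i)}=\alpha\nu_it_i^{s-1}(1,-1)^{(i)}=\alpha\big(J_p(x)-J_p(x')\big).$$
So (5.1) holds. By (5.3), the discrepancy principle fails at $x$ and the inner iteration ends after one step. By symmetry, the next step leads from $x'$ back to $x$. □

**Remark 5.3.** The value $1/3$ depends on the freedom in the data space. For Hilbert data, $r\ge2$, $mr<s$, $k_{\max}=1$ and constant $\alpha$, the critical constant lies between $1/\sqrt5$ and $1/2$. We have not determined it exactly.

For the lower bound let $\eta_\tau<\sigma:=1/\sqrt5$, and put $a:=A_nh_n$. By (2.4) and the monotonicity of $J_p$, we have $\langle b_n-a,a\rangle\ge0$, so $\|a\|^2\le\beta_n^2-\rho_n^2$. Squaring the TCC with constant $\sigma$ gives $\|b_n-b_{n+1}-\frac54a\|\le\frac{\sqrt5}4\|a\|$. Therefore
$$\beta_{n+1}^2\le2\|(b_n-a)-\tfrac14a\|^2+\tfrac58\|a\|^2\le2\rho_n^2+\tfrac34\|a\|^2\le\tfrac14(\rho_n/\sigma)^2+\tfrac34\beta_n^2.$$
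By convexity, (3.8) holds with $\kappa=4\sigma^r/(r\alpha)$. This yields (3.5) and hence local convergence.

For the upper bound let $\eta>1/2$. Use the scalar map $G(\xi)=\xi-\eta\psi(\xi)$, the points $\pm1$ and the $\ell^2$ version of Lemma 5.1. For small $\iota$, both $G(1)-2G'(1)$ and $G'(1)$ are positive. So (5.1) holds in both directions for suitable $\lambda_i\le Ct_i^{s/r}$.

### 5.2 Varying parameters

In the next example many short steps gradually increase the residual. One step with a much smaller parameter then returns to the starting point.

**Theorem 5.4.** *Let $d=1$, $mr<s$ and $k_{\max}=1$. For all $\eta\in(0,1)$ and $\alpha_{\min}>0$ there are a periodic sequence $\alpha_n\ge\alpha_{\min}$ and a map $F\colon\ell^s\to\ell^2$ with the following properties. Assumption 2.2 holds on every ball around $x^+$ with $M=1$, and for exact data every neighborhood of $x^+$ contains a nonconstant periodic orbit.*

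*Proof.* (1) *The orbit in the data space.* Put $\varepsilon:=\eta/15$ and choose an integer $K\ge4\varepsilon^{-4}$. Let $H$ be Euclidean $\mathbb R^{K+1}$, with norm $|\cdot|$ and unit vectors $e_0,\dots,e_K$. Set
$$q_n:=\tfrac2\varepsilon e_0+e_1+\dots+e_n,\qquad n=0,\dots,K.$$
Orbit indices are read modulo $K+1$. The $q_n$ form a basis of $H$, and their distances from each other and from $0$ are at least $1$.

For $n<K$ let $\theta_n\in(0,\frac12]$ solve $\theta_n(1-\theta_n)=|q_n|^{-2}$. Define
$$R_nq:=q-\theta_n\langle q,e_{n+1}\rangle q_n\quad(n<K),\qquad R_Kq:=q+K^{-1}\langle q,q_K-q_0\rangle q_0.$$
Since $\theta_n\le2|q_n|^{-2}$ and $|q_K-q_0|^2=K$, we have $\|R_n-I\|\le\varepsilon$ for all $n$. Put
$$w_n^0:=q_n+R_n(q_{n+1}-q_n),\qquad \phi_n^0:=R_n^*J_r(w_n^0).$$
Then $w_K^0=0$ and $\phi_K^0=0$. For $n<K$, the vector $w_n^0=(1-\theta_n)q_n+e_{n+1}$ is orthogonal to $R_ne_j$ for all $j>n$. For $j=n+1$ this is the definition of $\theta_n$. Consequently,
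$$\langle\phi_n^0,q_j\rangle=\langle\phi_n^0,q_n\rangle,\qquad n\le j\le K. \tag{5.4}$$

(2) *The orbit in the solution space.* Let $E=\mathbb R^{K+1}$ and $\iota>0$. We construct vectors $u_n$ supported in $\{0,\dots,n\}$ with nonzero $n$-th entry, starting from $u_0:=e_0$.

Given $u_0,\dots,u_n$ with $n<K$, let $g_n$ be the vector supported in $\{0,\dots,n+1\}$ whose entry with index $n+1$ is $1$ and which satisfies
$$\langle g_n,u_j\rangle=\langle\phi_n^0,q_j\rangle,\qquad j\le n.$$
Define $u_{n+1}$ by
$$a_n\big(J(u_n)-J(u_{n+1})\big)=g_n, \tag{5.5}$$
where $a_n>0$ is so large that $|\langle g_l,u_{n+1}-u_n\rangle|\le\iota/K$ for all $l\le n$. This is possible, and $u_{n+1}$ has the required form, because $J$ is a homeomorphism of $E$ which preserves supports.

For $n=K$ we use (5.5) to define $g_K$, with $a_K>0$ so small that $|\langle g_K,u_j\rangle|\le\iota$ for all $j$. In view of (5.4),
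$$|\langle g_n,u_j\rangle-\langle\phi_n^0,q_j\rangle|\le\iota\qquad\text{for all } n,j.$$

Let $L\colon E\to H$ be the isomorphism with $Lu_j=q_j$. Define $w_n\in H$ by
$$L^*R_n^*J_r(w_n)=g_n. \tag{5.6}$$
Then $|\langle R_n^*J_r(w_n)-\phi_n^0,q_j\rangle|\le\iota$. The basis $(q_j)$ and the $R_n$ do not depend on $\iota$, and $J_r$ is a homeomorphism of $H$. Hence we can fix $\iota$ so small that $|w_n-w_n^0|\le\varepsilon/4$ for all $n$.

(3) *The map.* For block $i$ put
$$\nu_n:=\|x^++t_iu_n^{(i)}\|^{(s-p)/(p-1)},\qquad x_n:=\nu_n\big(x^++t_iu_n^{(i)}\big).$$
Then $\nu_n\to1$ as $i\to\infty$, and
$$J_p(x_n)=J(x^+)+t_i^{s-1}J(u_n)^{(i)}. \tag{5.7}$$
Take a smooth $\chi\colon H\to[0,1]$ with support in $\{|q|<1/2\}$, with $\chi=1$ on $\{|q|\le1/5\}$ and $|\nabla\chi|\le4$. Define
$$\Lambda_n(q):=w_n+R_n(q-\nu_{n+1}q_{n+1}),\qquad \Phi_i(q):=q+\sum_{n=0}^K\chi(q-q_n)\big(\Lambda_n(q)-q\big).$$
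The summands have disjoint supports, and $\Phi_i(0)=0$. Moreover,
$$\Lambda_n(q)-q=(R_n-I)(q-q_n)+(w_n-w_n^0)+(1-\nu_{n+1})R_nq_{n+1}.$$
For large $i$ and $|q-q_n|\le1/2$, this has norm at most $\varepsilon$. Thus $\|\Phi_i'-I\|\le5\varepsilon$ everywhere. It follows that $\Phi_i$ is injective and that $G_i:=\Phi_i\circ L$ satisfies the TCC with constant $10\varepsilon/(1-5\varepsilon)\le\eta$. Each derivative of $G_i$ is bounded uniformly in $i$.

Choose $\Gamma$ so that $\alpha_n:=\Gamma a_n\ge\alpha_{\min}$ for all $n$, and extend this sequence periodically. Apply Lemma 5.1 with $\lambda_i^r:=\Gamma t_i^s$. Then $y=0$.

(4) *Verification.* For large $i$, the map $\Phi_i$ agrees with $\Lambda_n$ near $\nu_nq_n$. So the linearization of $F$ at $x_n$, evaluated at $x_{n+1}$, equals $\lambda_iw_n$ in block $i$ and vanishes elsewhere. By (5.5)–(5.7), the right-hand side of (5.1) is
$$\lambda_i^rt_i^{-1}g_n^{(i)}=\alpha_n\big(J_p(x_n)-J_p(x_{n+1})\big).$$
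As $F(x_n)\ne0$, the method runs through the distinct points $x_0,\dots,x_K$ and returns to $x_0$. These points tend to $x^+$ as $i\to\infty$. □

**Remark 5.5.** A single block of this construction is smooth for all $r$ and $s$. In particular, with $p=r=s=2$, the Euclidean Levenberg–Marquardt method with periodic parameters can cycle for a smooth map which satisfies the TCC globally with an arbitrarily small constant. So the neighborhood in Theorem 4.1 cannot in general be replaced by the whole region where the TCC holds. The theorems of [11] do cover a whole Bregman ball, at the price of their lower bound on $\alpha_n$.

### 5.3 Several equations

**Theorem 5.6.** *Let $d\ge2$ and $r<s$. Let $\alpha_n=\alpha>0$, $\mu\in(0,1)$ and $k_{\max}$ be arbitrary. There are continuous polynomials $F_j\colon\ell^s\to\ell^2$ of degree at most two such that $x^+$ is the only solution of (1.1),*
$$\|F_j(v)-F_j(w)-F_j'(w)(v-w)\|\le\|v-w\|\,\|F_j(v)-F_j(w)\|,\qquad v,w\in\ell^s, \tag{5.8}$$
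*and, for exact data, every neighborhood of $x^+$ contains a nonconstant periodic orbit.*

*Proof.* Let $E=\mathbb R^2$ with coordinates $(a,z)$. For $0<t\le\sigma<\mu$ put
$$\theta:=\frac{t(1+\sigma^2)}{\sigma},\qquad \ell:=a-\theta z,\qquad G(a,z):=\big(\ell,\ (z-\sigma)\ell+tz\big),$$
with the Euclidean norm on the range. The only zero of $G$ is the origin. Its linearization error between two points is $(0,(z'-z)(\ell'-\ell))$, and $\ell'-\ell$ is the first component of the increment of $G$.

For $u:=(-t,\sigma)$ and $u':=(t,\sigma)$ one computes
$$G(u)=\big(-t(2+\sigma^2),\ t\sigma\big),\qquad G'(u)=\begin{pmatrix}1&-\theta\\0&-\theta\sigma\end{pmatrix}.$$
Hence $w:=G(u)+G'(u)(u'-u)=(-t\sigma^2,t\sigma)$ satisfies
$$|w|<\mu|G(u)|,\qquad G'(u)^*J_r(w)=-t^{r-1}\sigma^r(1+\sigma^2)^{r/2-1}\,(1,0). \tag{5.9}$$
With $\nu:=(1+t^s+\sigma^s)^{(p-s)/s}$, define $\lambda>0$ by
$$\lambda^r:=2\alpha\nu\,t^{s-r}\sigma^{-r}(1+\sigma^2)^{1-r/2}.$$
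Because $r<s$, we have $\lambda\to0$ as $t\to0$ for fixed $\sigma$. For block $i\ge1$ take $\sigma_i:=2^{-i}\mu$, and choose $t_i\le\sigma_i$ so small that $\lambda_i\le2^{-i}$. Set
$$F_0(x):=\big(x_*,(\lambda_iG_i(a_i,z_i))_i\big),\qquad F_1(x):=\big(x_*,(\lambda_iG_i(-a_i,z_i))_i\big),$$
let $F_j:=0$ for $j\ge2$, and put $y_j:=F_j(x^+)$. Since $\theta_i\le2$, these are continuous polynomials. The uniqueness of $x^+$ and estimate (5.8) follow block by block.

For $x:=x^++u^{(i)}$ and $x':=x^++(u')^{(i)}$ we have
$$J_p(x)-J_p(x')=-2\nu_it_i^{s-1}(1,0)^{(i)}.$$
By (5.9) and the choice of $\lambda_i$, condition (5.1) holds for $F_0$, and the inner iteration ends after one step. By symmetry, the step for $F_1$ leads from $x'$ to $x$. The remaining equations are skipped. □

By (5.8), the TCC holds with any prescribed $\eta\in(0,1)$ on the ball of radius $\eta/2$ around $x^+$. The same is true for the single map $(F_0,F_1)$ with values in $\ell^2\oplus\ell^2$. This map is smooth, so Theorem 4.1 applies to it through Assumption 3.1 (a). The failure is therefore caused by the splitting.

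We can now state the classification. Fix $s,p,r,m$ and $d$. Call $\eta\in(0,1)$ *sufficient* if the following holds. For every $X$ as in Assumption 2.1 and all choices of $B$, $M$, $\mu\in(\eta,1)$, $k_{\max}$ (finite if $d\ge2$) and $[\alpha_{\min},\alpha_{\max}]$, there is a $\tau$ satisfying (2.3) for which the method is locally convergent for all data spaces and all problems satisfying Assumption 2.2. Call $\eta$ *sufficient for constant parameters* if this holds under the restriction $\alpha_{\min}=\alpha_{\max}$.

**Corollary 5.7.**

(a) *If $d=1$ and $mr\ge s$, or if $d\ge2$ and $r\ge s$, every $\eta\in(0,1)$ is sufficient.*

(b) *If $d=1$ and $mr<s$, no $\eta\in(0,1)$ is sufficient, and $\eta$ is sufficient for constant parameters if and only if $\eta<1/3$.*

(c) *If $d\ge2$ and $r<s$, no $\eta\in(0,1)$ is sufficient, even for constant parameters.*

*Proof.* The positive statements follow from Theorem 4.1 with large $\tau$. The negative ones follow from Theorems 5.2, 5.4 and 5.6. For $\eta\ge1/3$, note that $\eta_\tau+2\eta>1$ holds for every $\tau$. □

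## A The profile function of Theorem 5.2

**Lemma A.1.** *Let $\eta\in(0,1)$ and $0<4\iota\le1-\eta$. There is an odd function $\psi\in C^\infty(\mathbb R)$ such that $0\le\psi'\le1$, $\psi'(1)\ge1-\iota$, and $\psi'(t)=0$ whenever $\big||t|-1\big|>\iota$. Moreover, $t\mapsto t-\eta\psi(t)$ satisfies the TCC on $\mathbb R$ with constant $\eta$.*

*Proof.* Let $f(t):=\max\{0,1-|2t/\iota|^\iota\}$. We claim that $f$ has the following property:

(∗) The mean over any bounded interval with endpoint $w$ exceeds the value at $w$ by at most $4\iota$.

For $w=0$ this is clear. For $w\ne0$, the inequality $1-a^\iota\le\iota\log(1/a)$ gives
$$f(t)-f(w)\le\iota\log^+|w/t|.$$
If the interval has length at most $|w|/2$, the logarithm is at most $\log2$ on it. Otherwise its mean is at most $4$, since its integral over $\mathbb R$ is $2|w|$. This proves (∗).

The even function $f(t-1)+f(t+1)$ also satisfies (∗). Indeed, an interval meeting both supports has length at least $1$, so the mean over it is at most $2\iota$. Property (∗) is preserved by convolution with a probability density. Let $\psi'$ be the convolution of this even function with a smooth even density of sufficiently small support, and let $\psi(0)=0$. Then $\psi$ is odd and $\psi'$ has the stated properties.

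Finally, let $v\ne w$ and $Q:=(\psi(v)-\psi(w))/(v-w)\in[0,1]$. The TCC in question is equivalent to
$$|Q-\psi'(w)|\le1-\eta Q.$$
If $Q\le\psi'(w)$, the left-hand side is at most $1-Q$. Otherwise it is at most $4\iota\le1-\eta$ by (∗). Both bounds are at most $1-\eta Q$. □
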